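\documentclass[12pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,enumerate}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title[The Exact Price of Lunch]{The Exact Price of Lunch:\\ Forecasting Computable Binary Sources in $k$ Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A deterministic machine is shown bits drawn from an unknown computable probability measure. For each bit it may print up to $k$ forecasts, taking as long as it likes, and only the last one counts. We show that the least long-run mean square error it can guarantee almost surely is exactly $1/(4k)$. More generally, for any computable loss whose Bayes risk is computable, vanishes at certainty, and has maximum $h$, the optimal long-run regret is $h/k$ (printing nothing is charged regret $h$). One machine meets this bound for every computable source, while for any machine the computable sources on which it meets a given smaller bound form an effectively meagre set. Allowing $k$ to depend computably on time, we determine exactly which budgets of trials preserve Belot's effective-meagreness theorem, for each of his three criteria of successful forecasting. We also show that his partial forecasting machines learn only effectively meagre sets of computable sources, contrary to his expectation.
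\end{abstract}

\keywords{Induction, Forecasting, No-Free-Lunch Theorems, Trial and Error, Effective Category}

\maketitle

\section{Introduction}

Whether there can be a universal method of prediction depends on what is allowed to count as a method. If predictions must be computable, then Putnam's diagonal argument \cite{Putnam63} supplies a computable data stream on which they fail. Belot \cite[\S4.3]{Belot} has shown that such failure is typical: the computable measures that a computable forecaster learns, even when errors of density zero are forgiven, form an effectively meagre set. But suppose that a forecaster may keep revising each forecast, and is judged by the limit of the revisions. Then Solomonoff's method \cite{Solomonoff} learns every computable measure.

Something is known about the ground between these results. Leike and Hutter \cite{LH} show that Solomonoff's forecasts cannot be computably approximated from below. Sterkenburg \cite{Sterkenburg} shows that no method whose forecasts can be so approximated learns every computable measure. These results do not say how common failure is, nor how much accuracy a given amount of revision can buy. And the case of deterministic data suggests that a slight relaxation of computability might buy a great deal. A \emph{partial} computable extrapolator can learn a set of sequences that is not effectively meagre, and there is one that predicts every computable sequence up to errors of density zero.\footnote{The first fact derives from Fortnow \emph{et al.} \cite{Fortnow} and the second is due to Podnieks. See \cite[\S3.3]{Belot} for both.} In view of the first fact, Belot expects that partial forecasters can also learn sets that are not effectively meagre \cite[final remark of \S4.3]{Belot}.

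Here we ration revision, allowing a machine $k$ trials for each forecast.\footnote{The model adapts the $k$-trial predicates of Putnam \cite{Putnam65}. We count outputs rather than changes of mind.} We measure its performance by its \emph{regret}: its expected loss on the next bit, less that of an agent who knows the true chance. We assume that the loss and its Bayes risk are computable, and that the Bayes risk vanishes when the next bit is certain. Let $h$ be the maximum of the Bayes risk, and let silence be charged regret $h$. Then the least long-run average regret that a deterministic $k$-trial machine can guarantee, almost surely and for all computable binary sources, is exactly
\[
h/k.
\]
For square loss this is $1/(4k)$, for logarithmic loss it is $1/k$ bits per symbol, and for guessing the next bit it is an excess error rate of $1/(2k)$. The transition is abrupt. One machine meets the bound $h/k$ for all computable sources, and no machine meets a smaller bound for more than an effectively meagre set of them.

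Section \ref{secPrelim} fixes definitions. Section \ref{secFail} proves the lower bound and Section \ref{secSucceed} constructs a machine that attains it. In both we allow a computable budget of $k(t)$ trials at time $t$, in which case $1/k$ is replaced by the upper long-run average of $1/k(t)$. Section \ref{secForecast} draws the consequences for Belot's criteria. His effective-meagreness theorem survives for weak next-chance learning exactly when that average is positive, and for his two stronger criteria exactly when $k(t)$ does not tend to infinity. In the remaining cases a single machine learns every computable source. We will also see that the expectation about partial forecasters is false. Section \ref{secDiscuss} concludes.

\section{Preliminaries}\label{secPrelim}

\subsection{Sources}

We follow the notation of \cite{Belot}. So $\mathcal B=\{0,1\}$, and $\mathcal B^n$, $\mathcal B^*$, and $\mathcal C$ are the sets of $n$-bit strings, finite strings, and infinite sequences. We write $x(n)$ for the $n$th bit of $x$, $x[n]$ for its first $n$ bits, $u.w$ for concatenation, and $x\succeq u$ when $x$ extends or equals $u$. The set of sequences extending $u$ is $B_u$.

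A \emph{source} is a Borel probability measure $\lambda$ on $\mathcal C$. We abbreviate $\lambda(B_w)$ to $\lambda(w)$, and when this is positive we put $\lambda(y\mid w)=\lambda(w.y)/\lambda(w)$. A source is \emph{computable} if the reals $\lambda(w)$ are computable uniformly in $w$. The set of computable sources is $\mathfrak P$.

Let $\mathcal W$ be the family of \emph{rational balls}
\[
\{\lambda : |\lambda(x)-\nu(x)|<\varepsilon \text{ for all } x\in\mathcal B^m\},
\]
each specified by a number $m$, a rational probability vector $\nu$ on $\mathcal B^m$, and a rational $\varepsilon>0$. These form a basis for the weak topology.

\begin{definition}[Mehlhorn \cite{Mehlhorn}, Belot \cite{Belot}]
A subset of $\mathfrak P$ is \emph{effectively meagre} if it is covered by sets $A_0,A_1,\ldots$ for which there is a computable $F:\mathbb N\times\mathcal W\to\mathcal W$ with $F(n,W)\subseteq W\setminus A_n$ for all $n$ and $W$.
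\end{definition}

No set $W\cap\mathfrak P$ with $W\in\mathcal W$ is effectively meagre \cite[\S4.3]{Belot}. So it is reasonable to regard the members of an effectively meagre set as atypical among computable sources.

\subsection{Losses}

\begin{definition}[Decision Problems]
A \emph{decision problem} consists of a non-empty decidable set $\mathcal A\subseteq\mathbb N$ of (codes for) actions and a computable loss function $\ell:\mathcal B\times\mathcal A\to[0,\infty)$. For $p\in[0,1]$ we put
\[
\ell(p,a)=p\,\ell(1,a)+(1-p)\,\ell(0,a),\qquad
H(p)=\inf_a\ell(p,a),\qquad
R(p,a)=\ell(p,a)-H(p).
\]
We require that the \emph{Bayes risk} $H$ be computable (hence continuous) on $[0,1]$ and that $H(0)=H(1)=0$. We call $R$ the \emph{regret} and write $h=\max_p H(p)$.
\end{definition}

The condition $H(0)=H(1)=0$ is a normalization: subtracting from $\ell(y,a)$ a quantity that depends only on $y$ leaves the regret unchanged. The loss need not be bounded.

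\begin{example}
For \emph{square loss}, the actions are the rationals in $[0,1]$ and $\ell(y,a)=(y-a)^2$. Here $R(p,a)=(p-a)^2$ and $h=1/4$. For \emph{logarithmic loss}, the actions are the rationals in $(0,1)$, with $\ell(1,a)=-\log_2a$ and $\ell(0,a)=-\log_2(1-a)$. Here $R$ is the Kullback--Leibler divergence and $h=1$. For \emph{guessing}, the actions are $0$ and $1$, $\ell(y,a)=|y-a|$, and $h=1/2$.
\end{example}

\subsection{Trials}

A \emph{budget} is a computable function $k:\mathbb N\to\{1,2,\ldots\}$. We associate with it the number
\[
\kappa=\limsup_{n\to\infty}\frac1n\sum_{t<n}\frac1{k(t)}.
\]
For a constant budget, $\kappa=1/k$.

\begin{definition}[$k$-Trial Machines]
A \emph{$k$-trial machine} is a deterministic Turing machine $M$ that on each input $w\in\mathcal B^*$ prints at most $k(|w|)$ actions. It need not halt. We write $M(w)$ for the last action printed. If none is printed, we say that $M$ is \emph{silent} on $w$ and write $M(w)=\bot$.
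\end{definition}

So one-trial machines correspond to partial computable functions. At each step of its run on $w$, the machine is in a \emph{state}: this is $\bot$ if it has printed nothing so far, and $(j,a)$ if it has printed $j$ actions of which the latest is $a$. We write $j(s)$ for the number of trials used in state $s$, so that $j(\bot)=0$.

Silence must carry some charge, and we set $R(p,\bot)=h$. Our results would be the same for any larger finite charge.

\begin{definition}[Long-Run Regret]
The \emph{long-run regret} of $M$ on a data stream $\sigma$ drawn from $\lambda$ is
\[
\limsup_{n\to\infty}\frac1n\sum_{t<n}R\big(\lambda(1\mid\sigma[t]),M(\sigma[t])\big).
\]
We write $\mathcal L_c(M)$ for the set of $\lambda\in\mathfrak P$ for which this is $\lambda$-almost surely at most $c$.
\end{definition}

In the next two sections an arbitrary decision problem is held fixed.

\section{Failure}\label{secFail}

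Nature cannot simply diagonalize against a $k$-trial machine, since a computable source cannot tell whether the latest action is the last. We will get around this in two steps. First we assign each state a value to Nature, in such a way that Nature loses nothing, on average, by re-choosing its chances after a revision. Then we add a small bonus for each trial used. A finite plan that is nearly optimal for Nature can be followed by only a few further revisions, since many revisions would make a much better plan available.

\subsection{A Single Forecast}

For an integer $k\geq1$ and a state $s$ with $j(s)\leq k$, define a continuous function $g^k_s$ on $[0,1]$ by
\[
g^k_\bot(p)=\frac{H(p)}k,\qquad
g^k_{(j,a)}(p)=\min\Big\{R(p,a),\frac{H(p)}{k-j}\Big\}\quad(j<k),\qquad
g^k_{(k,a)}(p)=R(p,a).
\]

\begin{proposition}\label{propSplit}
Suppose that $j(s)<j(s')\leq k$ and $p\in[0,1]$. There is a random variable $\tilde p$, taking at most two values, both in $[0,1]$, such that $\mathbb E\,\tilde p=p$ and $\mathbb E\,g^k_{s'}(\tilde p)\geq g^k_s(p)$.\footnote{Splitting a probability while preserving its mean, so as to attain a concave envelope, is a device familiar from Aumann and Maschler \cite{AM}.}
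\end{proposition}

\begin{proof}
Write $s'=(j,a)$ and $m=k-j$. Since $j(s)<j$, we have $g^k_s(p)\leq H(p)/(m+1)$. So it suffices to obtain an expectation of at least $H(p)/(m+1)$.

If $m=0$, let $\tilde p$ be $1$ with probability $p$ and $0$ otherwise. Since $H(0)=H(1)=0$, we have $\mathbb E\,R(\tilde p,a)=\ell(p,a)\geq H(p)$.

If $m\geq1$, consider the continuous function $\phi(q)=H(q)-mR(q,a)$. If $\phi(p)\leq0$, then $g^k_{s'}(p)=H(p)/m$ and we can take $\tilde p=p$. Otherwise, since $\phi(0)\leq0$ and $\phi(1)\leq0$, the function $\phi$ has a zero on each side of $p$. Let $\tilde p$ take these two values, with mean $p$. At a zero $q$ of $\phi$ we have $\ell(q,a)=H(q)+R(q,a)=(m+1)R(q,a)$, so that $g^k_{s'}(q)=\ell(q,a)/(m+1)$. As $\ell(\cdot,a)$ is affine,
\[
\mathbb E\,g^k_{s'}(\tilde p)=\frac{\ell(p,a)}{m+1}\geq\frac{H(p)}{m+1}.\qedhere
\]
\end{proof}

\subsection{The Long Run}

With an eye to Section \ref{secForecast}, we allow regret to be counted only at selected times. Let $k$ be a budget, let $M$ be a $k$-trial machine, and let $T\subseteq\mathbb N$ be a decidable set on which $k$ is bounded by some number $K$. Put $T_N=\{t\in T:t<N\}$. Let $d:\mathbb N\to\mathbb N$ be computable, with $d(N)\geq\max\{1,|T_N|\}$ and $d(N)\to\infty$. For $x\in\mathcal B^N$ with $\lambda(x)>0$, put
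\[
\bar R(\lambda,x)=\frac1{d(N)}\sum_{t\in T_N}R\big(\lambda(1\mid x[t]),M(x[t])\big),
\qquad\text{and let}\qquad
\theta=\limsup_{N\to\infty}\frac1{d(N)}\sum_{t\in T_N}\frac h{k(t)}.
\]

\begin{proposition}\label{propGeneral}
In this setting, let $c<\theta$. The computable sources $\lambda$ for which $\limsup_N\bar R(\lambda,\sigma[N])\leq c$ almost surely form an effectively meagre set. Further, there is a computable source for which $\limsup_N\bar R(\lambda,\sigma[N])>c$ almost surely.
\end{proposition}

\begin{proof}
Since regret is non-negative, we may assume that $c\geq0$. The algorithms below use finitely many constants that depend on $M$ and $c$. We do not need to find these constants effectively.

\medskip\noindent\emph{Step 1: Reduction to finitely many actions.}
Fix a rational $\varepsilon>0$ with $c+2\varepsilon<\theta$. For each action $a$ we can compute a pair $i(a)=(i_0,i_1)\in\mathbb N^2$ such that $i_y\varepsilon\leq\ell(y,a)<(i_y+2)\varepsilon$ for $y=0,1$. Like any subset of $\mathbb N^2$, the range of $i$ has only finitely many minimal elements in the coordinatewise order. Fix one action for each of them. Modify $M$ so that in place of $a$ it prints the first of these actions $a'$ with $i(a')\leq i(a)$. This raises each regret by at most $2\varepsilon$, so it suffices to prove the result for the modified machine and the bound $c+2\varepsilon$.

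We therefore assume that $M$ prints only actions from a fixed finite set. Let $C\geq\max\{1,h\}$ bound their regrets. Choose a rational $\eta>0$ such that
\begin{equation}\label{eqEta}
c+3\eta<\theta-\eta^2-(K+h)\eta.
\end{equation}

\medskip\noindent\emph{Step 2: Plans.}
Let $s_\tau(x)$ be the state of $M$ after $\tau$ steps on input $x$, and let $s_\infty(x)$ be its eventual state. Thus $s_0(x)=\bot$. For $\tau\leq\infty$ put
\[
G_\tau(x,p)=g^{k(|x|)}_{s_\tau(x)}(p)+\eta\, j(s_\tau(x))\quad\text{if }|x|\in T,
\]
and put $G_\tau(x,p)=0$ otherwise.

A \emph{plan} with root $u$ and horizon $N>|u|$ is a function $\pi$ from $\{x\succeq u:|x|<N\}$ to $[0,1]$. It generates a random $N$-bit extension of $u$, with $\pi(x)$ the chance that $x$ is followed by a 1. Let $P_\pi(x)$ be the probability that this extension begins with $x$. Summing over the domain of $\pi$, define
\[
V_\tau(\pi)=\frac1{d(N)}\sum_xP_\pi(x)\,G_\tau(x,\pi(x)),\qquad
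D_\tau(\pi)=\frac1{d(N)}\sum_{\substack{x:\ |x|\in T\\ s_\tau(x)\neq s_\infty(x)}}P_\pi(x).
\]
Note that $0\leq V_\tau(\pi)\leq C+\eta K$. We claim that for each $\pi$ and $\tau$ there is a plan $\pi'$, with the same root and horizon, such that
\begin{equation}\label{eqImprove}
V_\infty(\pi')\geq V_\tau(\pi)+\eta D_\tau(\pi).
\end{equation}

Choose $\pi'$ at random, independently at different strings. If $|x|\in T$ and $s_\tau(x)\neq s_\infty(x)$, then $j(s_\tau(x))<j(s_\infty(x))$, and we draw $\pi'(x)$ by applying Proposition \ref{propSplit} to these two states and to $p=\pi(x)$. At such a string,
\[
\mathbb E\,G_\infty(x,\pi'(x))\geq G_\tau(x,\pi(x))+\eta.
\]
At any other string we have $G_\infty(x,\cdot)=G_\tau(x,\cdot)$, and we put $\pi'(x)=\pi(x)$. Now $P_{\pi'}(x)$ is a product of factors $\pi'(z)$ or $1-\pi'(z)$, one for each proper prefix $z\succeq u$ of $x$. So it has mean $P_\pi(x)$ and is independent of $\pi'(x)$. Hence \eqref{eqImprove} holds in expectation, and therefore for some $\pi'$.

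\medskip\noindent\emph{Step 3: Finding plans that provoke few late revisions.}
Let
\[
\beta(u)=\limsup_{N\to\infty}\ \sup\{V_\infty(\pi):\pi\text{ has root }u\text{ and horizon }N\},\qquad \beta_*=\inf_u\beta(u).
\]
Apply \eqref{eqImprove} with $\tau=0$ to plans that are constantly equal to a maximizer of $H$. Since $d(N)\to\infty$, this shows that $\beta(u)\geq\theta$ for every $u$. Fix a string $v$ and a rational $b$ such that
\[
b<\beta_*\leq\beta(v)<b+\eta^2.
\]
In particular, $b>\theta-\eta^2$.\footnote{Fixing a rational close to a limit superior, in order to recognize that an enumeration is nearly complete, is a standard device in the study of densities of computably enumerable sets. See, e.g., \cite{DJS}.} Fix $N_0$ such that
\begin{equation}\label{eqCap}
V_\infty(\pi)<b+\eta^2
\end{equation}
for all plans with root $v$ and horizon at least $N_0$. Then \eqref{eqCap} also holds for all plans with a root $u\succeq v$ and horizon at least $N_0$. For such a plan extends to one with root $v$ that proceeds to $u$ with certainty, and since $G_\infty\geq0$ this does not lower $V_\infty$.

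Given $u\succeq v$, search for a finite $\tau$ and a plan $\pi$, with root $u$, horizon at least $N_0$, and rational values in $(0,1)$, such that $V_\tau(\pi)>b$. This condition is semi-decidable, because $\ell$ and $H$ are computable. And the search succeeds. Indeed, $\beta(u)>b$ provides a plan of large horizon with $V_\infty(\pi)>b$; by continuity its values can be taken to be rationals in $(0,1)$; and since its domain is finite, $V_\tau(\pi)=V_\infty(\pi)$ for large $\tau$.

Let $\pi_u$ be the plan found, $N_u$ its horizon, and $\tau$ the number found with it. By \eqref{eqImprove} and \eqref{eqCap}, $b+\eta D_\tau(\pi_u)<b+\eta^2$. So $D_\tau(\pi_u)<\eta$.

\medskip\noindent\emph{Step 4: These plans inflict regret.}
For an $N_u$-bit extension $z$ of $u$, put
\[
Y_u(z)=\frac1{d(N_u)}\sum_{t\in T_{N_u},\ t\geq|u|}R\big(\pi_u(z[t]),M(z[t])\big).
\]
Let $|x|\in T$ and write $g=g^{k(|x|)}_{s_\tau(x)}$. If $s_\tau(x)=s_\infty(x)$, then $R(p,M(x))\geq g(p)$ for all $p$. If not, then a trial remains unused at step $\tau$, so $g\leq h$ and $R(p,M(x))\geq g(p)-h$. Hence, when $z$ is generated by $\pi_u$,
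\[
\mathbb E\,Y_u\geq V_\tau(\pi_u)-\eta K-hD_\tau(\pi_u)>c+3\eta,
\]
by \eqref{eqEta}. Call $z$ \emph{costly for $u$} if $Y_u(z)>c+2\eta$. Since $Y_u\leq C$, the plan $\pi_u$ generates a costly string with probability at least $\delta:=\eta/C$.

Consider the source that begins with $v$, follows $\pi_v$ to a string $z$ of length $N_v$, then follows $\pi_z$, and so on. This source is computable. Given the earlier rounds, each round ends in a costly string with probability at least $\delta$. So almost surely infinitely many rounds do, and at the end of each of them $\bar R>c+2\eta$. This proves the second assertion.

\medskip\noindent\emph{Step 5: Effective meagreness.}
Let $U_n(\lambda)$ be the union of the sets $B_z$ with $z\succeq v$, $|z|\geq n$, $\lambda(z)>0$, and $\bar R(\lambda,z)>c+\eta$. Put
\[
A_n=\{\lambda\in\mathfrak P:\lambda(U_n(\lambda))\leq\delta\lambda(v)/2\}.
\]
Suppose that $\lambda\in\mathfrak P$ and that $\limsup_N\bar R(\lambda,\sigma[N])\leq c$ almost surely. Then $\lambda(U_n(\lambda))\to0$, so $\lambda$ lies in some $A_n$. (If $\lambda(v)=0$, it lies in all of them.)

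Fix a rational $\gamma>0$ such that $|p-q|\leq\gamma$ implies $|R(p,a)-R(q,a)|\leq\eta$ for each of our finitely many actions. Now let $n$ and $W\in\mathcal W$ be given. Compute an $m\geq\max\{n,|v|\}$ and a strictly positive rational probability vector on $\mathcal B^m$ such that every source with this marginal lies in $W$. Let $\nu$ be the source with this marginal that follows $\pi_u$ after each $m$-bit string $u\succeq v$, and that tosses a fair coin wherever its chances have not been specified. Let $m'$ be the largest of the horizons $N_u$ involved.

The numbers $\nu(x)$ are positive rationals that we can compute. So we can compute a rational ball $W'\subseteq W$, centred on the marginal of $\nu$ on $\mathcal B^{m'}$, so small that every $\lambda\in W'$ satisfies
\[
\tfrac34\nu(x)<\lambda(x)<\tfrac32\nu(x)\quad(|x|\leq m'),\qquad
|\lambda(1\mid x)-\nu(1\mid x)|\leq\gamma\quad(|x|<m').
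\]
Let $\lambda\in W'$. If $z$ is costly for an $m$-bit string $u\succeq v$, then $\bar R(\lambda,z)\geq Y_u(z)-\eta>c+\eta$, so $B_z\subseteq U_n(\lambda)$. These sets $B_z$ are pairwise disjoint and have total $\nu$-measure at least $\delta\nu(v)$. Therefore
\[
\lambda(U_n(\lambda))>\tfrac34\,\delta\nu(v)>\tfrac12\,\delta\lambda(v).
\]
So $W'\subseteq W\setminus A_n$, and we can take $F(n,W)=W'$. Note that computing $W'$ did not require knowing which strings are costly.
\end{proof}

\begin{proposition}[The Lower Bound]\label{propLower}
Let $k$ be a budget, $M$ a $k$-trial machine, and $c<h\kappa$. Then $\mathcal L_c(M)$ is effectively meagre, and there is a computable source on which the long-run regret of $M$ almost surely exceeds $c$.
\end{proposition}

\begin{proof}
Choose $K$ with $h(\kappa-1/K)>c$. Take $T=\{t:k(t)\leq K\}$ and $d(N)=\max\{1,N\}$. Then $\theta\geq h(\kappa-1/K)>c$, and the long-run regret is at least $\limsup_N\bar R(\lambda,\sigma[N])$. Apply Proposition \ref{propGeneral}.
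\end{proof}

\section{Success}\label{secSucceed}

The proof of Proposition \ref{propSplit} suggests a rule. An action held with $m$ trials in reserve should be priced at $1/(m+1)$ of its loss, and a trial should be spent when doing so would not raise the expected price. The machine does not know the true chances, so it will take advice from partial computable functions. It will keep accounts, to ensure that bad advice raises the total price by little.\footnote{Restraining computable advisers by means of budgets is an idea used by Garrabrant \emph{et al.} \cite{Garrabrant} and by Oesterheld, Demski, and Conitzer \cite{ODC}. Crediting an adviser with the change in a score recalls Hanson's market scoring rules \cite{Hanson}.}

\begin{proposition}[The Upper Bound]\label{propUpper}
For each budget $k$ there is a $k$-trial machine $M$ with $\mathcal L_{h\kappa}(M)=\mathfrak P$. On data from any computable source, $M$ is almost surely silent only finitely often.
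\end{proposition}

\begin{proof}
Replacing $k(n)$ by $\min\{k(n),\lfloor\log_2(n+2)\rfloor\}$ does not change $\kappa$. So we assume that $k(n)=O(\log n)$.

\medskip\noindent\emph{Step 1: Prices.}
Compute rationals $\ell_n(y,a)$ with $\ell(y,a)\leq\ell_n(y,a)\leq\ell(y,a)+2^{-n}$, and extend $\ell_n(\cdot,a)$ affinely to $[0,1]$. Let $\mathcal A_n$ consist of the least element of $\mathcal A$ together with the actions with code at most $n$ for which $\max_y\ell_0(y,a)\leq\lfloor\log_2(n+2)\rfloor$. These finite sets increase to $\mathcal A$. Put
\[
H_n(p)=\min_{a\in\mathcal A_n}\ell_n(p,a),\qquad h_n=\max_pH_n(p).
\]
The $h_n$ are rationals that we can compute. By Dini's theorem, $\min_{a\in\mathcal A_n}\ell(\cdot,a)$ converges uniformly to $H$. So $H_n\to H$ uniformly and $h_n\to h$.

On inputs of length $n$, our machine will print only actions in $\mathcal A_n$. Define the \emph{price} of a state by
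\[
\Phi_n(p,\bot)=\frac{h_n}{k(n)},\qquad
\Phi_n(p,(j,a))=\frac{\ell_n(p,a)}{k(n)-j+1}.
\]
Prices are non-negative and affine in $p$. Fix a non-decreasing sequence of positive numbers $L_n=O(\log^2n)$ such that $k(n)\Phi_n\leq L_n$.

A \emph{move} $s\to s'$ leads from a state $s$ with $j(s)<k(n)$ to a state $s'=(j(s)+1,a)$ with $a\in\mathcal A_n$. A number $q\in[0,1]$ \emph{endorses} the move if $\Phi_n(q,s')\leq\Phi_n(q,s)$. We claim that if $q$ endorses no move from $s$, then $s$ has the form $(j,a)$ and
\begin{equation}\label{eqStable}
\ell_n(q,a)-H_n(q)\leq\Phi_n(q,s).
\end{equation}
Since $H_n(q)\leq h_n$, some move from $\bot$ is endorsed. So $s=(j,a)$. Let $m=k(n)-j$. If $m=0$, then \eqref{eqStable} says only that $H_n(q)\geq0$. If $m\geq1$, then the move to an action minimizing $\ell_n(q,\cdot)$ is not endorsed. So $H_n(q)/m>\ell_n(q,a)/(m+1)$, which yields \eqref{eqStable}.

\medskip\noindent\emph{Step 2: The machine.}
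Let $\varphi_0,\varphi_1,\ldots$ be an effective enumeration of the partial computable functions from $\mathcal B^*$ to $\mathbb Q\cap[0,1]$. Call their indices \emph{advisers}. Adviser $e$ is \emph{eligible} at time $n$ if $e\leq\log_2\log_2(n+2)$.

On an input $w$ of length $n$, the machine starts in state $\bot$ and runs all eligible advisers on all prefixes of $w$, including $w$ itself. An adviser \emph{arrives} when it has halted on all of them. Arrivals are handled one at a time, in order of total running time, with ties broken by index. After each arrival the machine holds \emph{session $E$}, where $E$ is the set of advisers that have arrived so far.

Each move made in session $E$ will be charged to an \emph{account} $(E,e)$ with $e\in E$. The \emph{balance} of this account at $w$ is
\[
\Delta_{E,e}(w)=\sum_{t<n}\ \sum_{s\to s'}\Big(\Phi_t(w(t+1),s')-\Phi_t(w(t+1),s)\Big),
\]
where the inner sum is over the moves charged to $(E,e)$ in the run on input $w[t]$. The account is \emph{open} at $w$ if $\Delta_{E,e}(w)\leq n^{3/4}$.

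Session $E$ proceeds as follows. The machine looks for an $e\in E$ and a move from its current state such that $(E,e)$ is open at $w$ and $\varphi_e(w)$ endorses the move. If there are any, it selects the first such pair in a fixed order, makes the move by printing its action, and charges it to $(E,e)$. It repeats this until there is no such pair, and then the session ends. At most $k(n)$ actions are printed in the whole run.

We must check that the balances needed in session $E$ can be computed, even though the runs on prefixes of $w$ need not halt. Assume inductively that on shorter inputs each session that begins also ends. Let $t<n$. If some member of $E$ is ineligible at time $t$, then there is no session $E$ on input $w[t]$. Otherwise each member of $E$, having arrived on input $w$, also arrives on input $w[t]$. So the run on $w[t]$ has at least $|E|$ sessions, and only its $|E|$th session can be session $E$. Simulating that run to the end of its $|E|$th session reveals every move that it will ever charge to an account $(E,e)$. So the balances can be computed, and session $E$ on input $w$ ends.

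\medskip\noindent\emph{Step 3: The total price.}
Fix any $\sigma\in\mathcal C$, and let $s_t$ be the eventual state on input $\sigma[t]$. Passing from $\sigma[t]$ to $\sigma[t+1]$ changes a balance by at most $L_t$, and changes it only if the account is open at $\sigma[t]$. So each balance at $\sigma[n]$ is at most $n^{3/4}+L_n$. Only $O(\log^2n)$ accounts can have been used before time $n$. Since the price changes within each run telescope,
\begin{equation}\label{eqTotal}
\sum_{t<n}\Phi_t(\sigma(t+1),s_t)
=\sum_{t<n}\frac{h_t}{k(t)}+\sum_{(E,e)}\Delta_{E,e}(\sigma[n])
\leq\sum_{t<n}\frac h{k(t)}+o(n).
\end{equation}

\medskip\noindent\emph{Step 4: A truthful adviser is eventually heeded.}
Now let $\sigma$ be drawn from $\lambda\in\mathfrak P$. There is an adviser $e$ such that $\varphi_e(w)$ is defined and within $2^{-|w|}$ of $\lambda(1\mid w)$ whenever $\lambda(w)>0$. Write $p_t=\lambda(1\mid\sigma[t])$ and $q_t=\varphi_e(\sigma[t])$.

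Fix a finite set $E$ containing $e$. The contribution of time $t$ to the balance of $(E,e)$ has the form $f_t(\sigma(t+1))$, where $f_t$ is an affine function determined by $\sigma[t]$ and $|f_t|\leq L_t$ on $[0,1]$. Since $q_t$ endorses every move charged to this account, $f_t(q_t)\leq0$. So the conditional expectation of the contribution, given $\sigma[t]$, is $f_t(p_t)\leq2L_t2^{-t}$. These bounds have a finite sum $c_0$. The Azuma--Hoeffding inequality, applied to the martingale differences $f_t(\sigma(t+1))-f_t(p_t)$, gives
\[
\lambda\big(\Delta_{E,e}(\sigma[n])>n^{3/4}\big)\leq\exp\Big(-\frac{(n^{3/4}-c_0)^2}{8nL_n^2}\Big)
\]
whenever $n^{3/4}>c_0$. At time $n$ there are $O(\log n)$ sets of eligible advisers, and this bound remains summable when multiplied by $\log n$. By the Borel--Cantelli lemma, almost surely, for all large $n$, all of the accounts $(E,e)$ are open at $\sigma[n]$.

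For all large $n$, adviser $e$ is also eligible and arrives on input $\sigma[n]$. It therefore belongs to the last session on that input. When this session ends, $q_n$ endorses no further move. By Step 1, $s_n$ has the form $(j,a_n)$, so that $M$ is not silent, and \eqref{eqStable} holds with $q=q_n$.

\medskip\noindent\emph{Step 5: The regret.}
The functions $\ell_n(\cdot,a_n)$, $H_n$, and $\Phi_n(\cdot,s_n)$ have Lipschitz constants $O(\log n)$, while $|p_n-q_n|\leq2^{-n}$. Also $\ell\leq\ell_n$ and $H_n\to H$ uniformly. So \eqref{eqStable} implies that almost surely
\[
R(p_n,M(\sigma[n]))\leq\Phi_n(p_n,s_n)+o(1).
\]
The state $s_t$ is determined by $\sigma[t]$. So the quantities $\Phi_t(p_t,s_t)-\Phi_t(\sigma(t+1),s_t)$ are martingale differences bounded by $L_t$. By Azuma--Hoeffding and Borel--Cantelli again, the sum of the first $n$ of them is almost surely $o(n)$. Together with \eqref{eqTotal}, this gives
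\[
\sum_{t<n}R(p_t,M(\sigma[t]))\leq\sum_{t<n}\frac h{k(t)}+o(n)
\]
almost surely. So the long-run regret is at most $h\kappa$.
\end{proof}

\begin{remark}
For square loss and logarithmic loss, silence can be avoided entirely. In both cases the action $a^*=1/2$ has $\ell(0,a^*)=\ell(1,a^*)=h$. Include it in every $\mathcal A_n$ and let each run begin by printing it. The initial price is then at most $(h+2^{-n})/k(n)$, so the final bound in \eqref{eqTotal} still holds, and the rest of the proof is unchanged.
\end{remark}

\section{Forecasting}\label{secForecast}

We now return to the next-chance (NC) criteria of \cite[\S4]{Belot}. A \emph{$k$-trial forecaster} is a $k$-trial machine whose actions are the rationals in $[0,1]$.

\begin{definition}
A $k$-trial forecaster $M$ \emph{NC-learns} $\lambda$ if, $\lambda$-almost surely, $M$ is silent only finitely often and $M(\sigma[t])-\lambda(1\mid\sigma[t])\to0$. It \emph{weakly NC-learns} $\lambda$ if, $\lambda$-almost surely, this holds along some set of times of density one.

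If $M(w)\in(0,1)$ for every $w$, then $M$ determines a measure $\mu$ with $\mu(1\mid w)=M(w)$. In that case $M$ \emph{strongly NC-learns} $\lambda$ if, $\lambda$-almost surely, the total variation distance between $\mu(\cdot\mid\sigma[t])$ and $\lambda(\cdot\mid\sigma[t])$, as measures on $\mathcal C$, tends to zero.
\end{definition}

Strong NC-learning implies NC-learning, which implies weak NC-learning.

\subsection{Weak NC-Learning}

\begin{proposition}\label{propWeak}
Let $k$ be a budget. If $\kappa>0$, then the computable sources weakly NC-learned by any given $k$-trial forecaster form an effectively meagre set. If $\kappa=0$, then some $k$-trial forecaster weakly NC-learns every computable source.
\end{proposition}

\begin{proof}
A bounded non-negative sequence tends to zero along a set of density one if and only if its averages tend to zero. So the computable sources weakly NC-learned by $M$ are the members of $\mathcal L_0(M)$ for square loss. Apply Propositions \ref{propLower} and \ref{propUpper}.
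\end{proof}

\subsection{NC-Learning and Strong NC-Learning}

\begin{proposition}\label{propStrong}
Let $k$ be a budget. If $k(t)$ does not tend to infinity, then the computable sources NC-learned (and hence those strongly NC-learned) by any given $k$-trial forecaster form an effectively meagre set. If $k(t)\to\infty$, then some $k$-trial forecaster strongly NC-learns every computable source.\footnote{The positive half is a variation on the usual universal mixtures. Compare Solomonoff \cite{Solomonoff} and, for mixtures of partially defined measures, Hutter and Muchnik \cite{HM}.}
\end{proposition}

\begin{proof}
In the first case, $T=\{t:k(t)\leq K\}$ is infinite for some $K$. Use square loss and $d(N)=\max\{1,|T_N|\}$, so that $\theta\geq1/(4K)$. If $M$ NC-learns $\lambda$, then $\bar R(\lambda,\sigma[N])\to0$ almost surely. So Proposition \ref{propGeneral} applies with $c=0$.

Now suppose that $k(t)\to\infty$. Effectively enumerate the partial computable functions from $\mathcal B^*$ to $\mathbb Q\cap(0,1)$ as $\psi_1,\psi_2,\ldots$. Write $\psi_e(1\mid w)=\psi_e(w)$ and $\psi_e(0\mid w)=1-\psi_e(w)$, and put
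\[
\nu_e(x)=\prod_{t<|x|}\psi_e(x(t+1)\mid x[t])
\]
when all of the factors are defined. Call $e$ \emph{active} at time $n$ if $1\leq e<k(n)$. In that case give it the weight $\alpha_{e,n}=2^{-e}4^{-r}$, where $r$ is least such that $e$ is active at all times from $r$ to $n$. Let $E(w)$ be the set of $e$ active at time $|w|$ for which $\psi_e$ halts on every prefix of $w$, including $w$. For $x\in\{w,w.0,w.1\}$ put
\[
Z_w(x)=2^{-|x|}+\sum_{e\in E(w)}\alpha_{e,|w|}\,\nu_e(x),
\qquad\text{and let}\qquad
\mu(y\mid w)=\frac{Z_w(w.y)}{Z_w(w)}.
\]
These are the conditional probabilities of a measure $\mu$. They are given by a $k$-trial forecaster: print $1/2$, and recompute the ratio each time a new member of $E(w)$ is discovered.

Let $x=w.y$ have length $t$. A member $e$ of $E(x)$ either belongs to $E(w)$ and has unchanged weight, or has just become active and has weight $2^{-e}4^{-t}$. So
\[
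Z_x(x)\leq Z_w(x)+4^{-t}\leq(1+2^{-t})Z_w(x),
\qquad\text{whence}\qquad
\frac{\mu(x)}{Z_x(x)}\geq\frac1{1+2^{-t}}\cdot\frac{\mu(w)}{Z_w(w)}.
\]
Since $Z_\varnothing(\varnothing)\leq2$ and $\prod_{t\geq1}(1+2^{-t})<3$, we have $\mu(x)\geq Z_x(x)/6$ for all $x$.

Let $\lambda\in\mathfrak P$. Given $w$ with $\lambda(w)>0$, we can compute a rational $q\in[0,1]$ within $\varepsilon=2^{-|w|-2}$ of $\lambda(1\mid w)$ and output $(q+\varepsilon)/(1+2\varepsilon)$. This procedure is some $\psi_e$, and $\psi_e(y\mid w)\geq\lambda(y\mid w)/(1+2^{-|w|-1})$ for both values of $y$. So $\nu_e(x)\geq\lambda(x)/3$ whenever $\lambda(x)>0$. From some time onwards $e$ is active, with a constant weight $\alpha>0$. Hence $\mu(x)\geq\alpha\lambda(x)/18$ for all sufficiently long $x$, and $\lambda$ is absolutely continuous with respect to $\mu$. By the theorem of Blackwell and Dubins \cite{BD}, absolute continuity implies strong NC-learning.
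\end{proof}

\subsection{Partial Forecasting Machines}

The size of the lower bound matters even for qualitative questions. It allows us to treat forecasters that revise infinitely often, provided that the total distance travelled by each forecast is uniformly bounded. We apply the definition of weak NC-learning to functions $f:\mathcal B^*\to[0,1]$ in the obvious way.

\begin{proposition}\label{propVariation}
Suppose that $f(w)=\lim_\tau f_\tau(w)$, where $(\tau,w)\mapsto f_\tau(w)\in\mathbb Q\cap[0,1]$ is computable and there is a constant $J$ with $\sum_\tau|f_{\tau+1}(w)-f_\tau(w)|\leq J$ for all $w$. Then the computable sources weakly NC-learned by $f$ form an effectively meagre set.
\end{proposition}

\begin{proof}
Choose a rational $\varepsilon>0$ with $4(\varepsilon^2+J\varepsilon)<1$. Let $M$ print $f_0(w)$, and thereafter print $f_\tau(w)$ whenever it differs by more than $\varepsilon$ from the value last printed. Then $M$ uses at most $k=1+\lfloor J/\varepsilon\rfloor$ trials, and $|M(w)-f(w)|\leq\varepsilon$ for all $w$. So each computable source weakly NC-learned by $f$ lies in $\mathcal L_{\varepsilon^2}(M)$ for square loss. But $\varepsilon^2<1/(4k)$, so Proposition \ref{propLower} applies.
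\end{proof}

Belot's \emph{partial forecasting machines} are lower semi-computable maps $\mu:\mathcal B\times\mathcal B^*\to(0,1)$ with $\mu(0\mid w)+\mu(1\mid w)\leq1$. A set $S\subseteq\mathfrak P$ belongs to his class $\mathcal{NC}'$ if there is such a $\mu$ for which, for each $\lambda\in S$, almost surely $\mu(1\mid\sigma[t])-\lambda(1\mid\sigma[t])\to0$ and the two forecasts sum to one at all times. The larger class $\mathcal{NC}''$ permits finitely many exceptions to the last condition.

\begin{corollary}
Every set in $\mathcal{NC}'$ or $\mathcal{NC}''$ is effectively meagre.
\end{corollary}

\begin{proof}
The function $f(w)=\mu(1\mid w)$ has a computable non-decreasing approximation by rationals in $[0,1]$. Apply Proposition \ref{propVariation} with $J=1$.
\end{proof}

\begin{remark}[Self-Description]
Partial extrapolators escape effective meagreness by way of sequences that begin by announcing their own programs \cite[\S3.3]{Belot}. The same trick is available to forecasters. The one-trial forecaster that follows $\varphi_e$ on inputs beginning with $1^e0$ converges to the true chances \emph{with positive probability} for every computable source of full support. But such a source also makes every false announcement with positive probability. This example shows that the meagreness assertion of Proposition \ref{propLower} cannot be extended from almost sure success to success with positive probability.
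\end{remark}

\section{Discussion}\label{secDiscuss}

For machines that revise their forecasts within a computable budget, we now know how far Belot's effective-meagreness theorem extends. It holds for every bounded budget. For each of his three criteria, every budget either confines all machines to effectively meagre sets or permits one machine to learn all computable sources. The threshold for weak NC-learning differs from the threshold for the other two criteria. For example, take $k(t)=1$ when $t$ is a perfect square and $k(t)=t$ otherwise. With this budget, weak NC-learning can be universal, while NC-learning typically fails.

The bounds also mark a difference between learning sequences and learning chances. By the result of Podnieks mentioned in the introduction, a single trial suffices to guess every computable sequence with a vanishing rate of error. Once the bits may be random, the best guaranteed excess error rate with $k$ trials is $1/(2k)$, so that no fixed number of trials suffices. The reason is visible in Proposition \ref{propSplit}: a chance strictly between zero and one can turn out to be an average of other chances that take longer to compute.

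Our lower bound uses the determinism of the machine, since Nature re-chooses its chances in response to the actions actually printed. We have not determined the optimal regret of $k$-trial machines with access to private random bits, or whether it too depends on the loss only through $h$.

\end{document}
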